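# Limits of Hypergraph-Agnostic Well-Posedness for Implicit Hypergraph Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Implicit hypergraph neural networks represent nodes by a solution of $Z=\phi(MZW+X)$, where $M$ is the normalized hypergraph operator and $W$ is a $d\times d$ weight matrix. Li, Tang and Jiang (2025) showed that $\rho(|W|)<1$ guarantees a unique solution for every admissible hypergraph, input and nonexpansive activation. We determine how far such hypergraph-agnostic conditions can be relaxed.

For ReLU, even the more permissive diagonally scaled monotonicity condition loses a worst-case factor of exactly $d$ in the scale of $W$, at every width $d\ge3$. Moreover, the true threshold is NP-hard to approximate within $d^{1-\varepsilon}$ for every fixed $\varepsilon>0$.

The answer changes if the guarantee must cover all nonexpansive activations, or if ReLU equilibria must be stable under fixed-point iteration. The diagonally scaled spectral norm then gives the threshold up to an absolute constant. For these two requirements, the largest possible improvement on $\rho(|W|)<1$ is a factor $\Theta(\sqrt d)$. Our necessary conditions allow the hypergraph and the input to depend on $W$.

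## 1 Introduction

Hypergraph neural networks learn from relations that involve several entities at once, by passing messages between nodes and hyperedges (Feng et al., 2019). Implicit hypergraph neural networks (IHGNNs) replace a finite sequence of these updates by an equilibrium equation (Li et al., 2025). The model is defined only when that equation has exactly one solution, so its weights must be constrained.

A notable feature of the constraint of Li et al. is that it does not involve the hypergraph. Their propagation operator always has spectrum in $[0,1]$, and the single inequality $\rho(|W|)<1$ certifies all admissible hypergraphs at once. This raises a question: *how much larger is the set of weights that work on every hypergraph, and can it be described by a usable condition?*

Two more permissive conditions follow from the literature on equilibrium networks. After rescaling the hidden channels, one can bound the spectral norm of $W$. For monotone activations such as ReLU, it suffices to bound the largest eigenvalue of the symmetric part of $W$. We write these conditions as $\sigma(W)<1$ and $\omega(W)<1$, and we prove converses to both.

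Our contributions are as follows.

- **Exact Loss of the Monotonicity Condition.** A ReLU layer that is well-posed on every admissible hypergraph must have $\omega(W)\le d$. For every $d\ge3$, we construct such layers with $\omega(W)$ arbitrarily close to $d$.
- **Hardness of Improving It.** For every fixed $\varepsilon\in(0,1)$, it is NP-hard to distinguish ReLU layers that are well-posed on *every* admissible hypergraph from layers that are well-posed on *none*, even after their weights are divided by $d^{1-\varepsilon}$. Weights are encoded in binary.
- **Width-Free Converses for Contraction.** If $\sigma(W)>7.13$, the absolute-value layer has multiple equilibria for some hypergraph and input. If $\sigma(W)>29$, the ReLU layer has an unstable equilibrium for some hypergraph and input.

**Roadmap.** Section 2 reviews earlier work, and Section 3 fixes notation. Section 4 states the results and explains their mechanisms. Section 5 lists open questions. Complete proofs are in Appendices A–D.

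## 2 Related Work

### 2.1 Implicit Graph and Hypergraph Models

El Ghaoui et al. (2021) gave the Perron–Frobenius condition for implicit networks. Gu et al. (2020) applied it to graphs, and Li et al. (2025) to hypergraphs. Choudhuri et al. (2025) studied a related model with hyperedge states.

Winston and Kolter (2020) introduced monotone equilibrium networks, and Revay et al. (2020) added the diagonal scaling that yields $\omega(W)<1$. Baker et al. (2023) brought monotone operator methods to graphs. Jafarpour et al. (2021) used non-Euclidean norms. Gokhale et al. (2026) derived matrix inequalities for contraction, including the condition $\sigma(W)<1$ and extensions to graph networks. The sufficient conditions below are direct applications of these ideas. Our contribution lies in the converses and lower bounds.

### 2.2 Matrix Stability and Hardness of Approximation

For one fixed ReLU network, well-posedness is a P-matrix property (Samelson et al., 1958; Fiedler and Pták, 1962), which is co-NP-complete to decide (Coxson, 1994). This does not settle the problem of working on all hypergraphs, which is a stronger requirement. For one absolute-value network, the threshold is the sign-real spectral radius, which can be smaller than $\rho(|W|)$ by a factor of order $d$ (Rump, 1997).

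The closest predecessor of our ReLU result is Kraaijevanger (1991). Building on Barker et al. (1978), he characterized diagonal stability through the P-matrix property of Hadamard products with positive semidefinite matrices. Our bound of $d$ is a quantitative form of that argument, realized on hypergraphs. To our knowledge, the matching example and the inapproximability theorem are new. The reduction borrows the idea of amplifying gaps through combinations of linear equations from Feige and Reichman (2006).

In robust control, scaled tests can become exact when a system is replicated and the uncertainty may mix the copies (Bercovici et al., 1990; Kharitenko and Scherer, 2022). An IHGNN is more restricted, since its activation is entrywise and all channels share one nonnegative, positive semidefinite mixing matrix. We handle this restriction by combining a hypergraph construction with Krivine's (1979) rounding for Grothendieck's inequality.

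## 3 Preliminaries

### 3.1 Notation

We write $[n]=\{1,\dots,n\}$. For a matrix $Y$, let $Y_j$ be its $j$-th column, $\rho(Y)$ its spectral radius, and $\operatorname{sym}Y=(Y+Y^\top)/2$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. Absolute values, the product $\odot$, and the order $\ge$ are entrywise. The semidefinite order is $\succeq$.

### 3.2 Hypergraph

A weighted hypergraph on $n$ nodes is *admissible* if its hyperedge weights are nonnegative and its node degrees are positive. Let $H$ be its incidence matrix. Let $E$, $D$ and $B$ be the diagonal matrices of hyperedge weights, weighted node degrees and hyperedge sizes. Its operator is

$$M=D^{-1/2}HEB^{-1}H^\top D^{-1/2}.$$

This is a Gram matrix, and it is similar to the row-stochastic matrix $D^{-1}HEB^{-1}H^\top$. Hence

$$0\preceq M\preceq I,\qquad MD^{1/2}\mathbf 1=D^{1/2}\mathbf 1. \tag{1}$$

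All hypergraphs below are finite and admissible.

### 3.3 Implicit Hypergraph Neural Networks

The implicit layer of width $d$ is

$$Z=\phi(MZW+X),\qquad Z,X\in\mathbb R^{n\times d},\quad W\in\mathbb R^{d\times d}, \tag{2}$$

where $X$ is the input after affine preprocessing. Following Li et al. (2025), the layer is *well-posed* if (2) has a unique solution for every $X$, and *ill-posed* otherwise. An activation is *nonexpansive* if it is 1-Lipschitz.

With $S$ ranging over positive diagonal matrices, define

$$\omega(W)=\max\Big\{0,\ \inf_S\lambda_{\max}\big(\operatorname{sym}(S^{-1}WS)\big)\Big\},\qquad \sigma(W)=\inf_S\|S^{-1}WS\|.$$

Each of the conditions $\omega(W)<1$ and $\sigma(W)<1$ asks for feasibility of a linear matrix inequality in $S^2$. We always have $\omega(W)\le\sigma(W)\le\rho(|W|)$; see Appendix D.

## 4 Limits of Hypergraph-Agnostic Conditions

### 4.1 The Critical Gain

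We measure a condition by the factor by which it makes us shrink the weights unnecessarily.

**Definition 4.1 (Critical gain).** With $\sup\emptyset=0$, let

$$\gamma_\phi(W)=\sup\{t>0:\text{ the layer with weights }W/t\text{ is ill-posed on some hypergraph}\}.$$

We use $\phi=\mathrm{ReLU}$ and $\phi=\mathrm{abs}$, the absolute value. In both cases, Lemma A.1 shows that $\gamma_\phi(W)<1$ implies well-posedness on every hypergraph, while $\gamma_\phi(W)>1$ implies multiple equilibria for some hypergraph and input. It also shows that ReLU is the worst nondecreasing nonexpansive activation, and that $\mathrm{abs}$ is the worst nonexpansive activation.

### 4.2 Well-Posedness Analysis for ReLU

**Theorem 4.2 (Exact loss of the monotonicity condition).** Every $W\in\mathbb R^{d\times d}$ satisfies

$$\frac{\omega(W)}{d}\le\gamma_{\mathrm{ReLU}}(W)\le\omega(W).$$

If $d\le2$, then $\gamma_{\mathrm{ReLU}}(W)=\omega(W)$. For every $d\ge3$ and $\varepsilon>0$, there is a $W\in\mathbb R^{d\times d}$ with

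$$\gamma_{\mathrm{ReLU}}(W)<1\qquad\text{and}\qquad\omega(W)>d-\varepsilon.$$

The lower bound comes from two equilibria that differ in at most one channel at each node. Using one channel out of $d$ costs a factor $d$. In the extremal example, a large skew-symmetric term makes this cost unavoidable: at each node, at most one channel can contribute appreciably to positive feedback, whatever the hypergraph. The proof is in Appendix B.

**Remark 4.3 (Comparison with prior work).** The condition $\rho(|W|)<1$ has no finite loss factor for ReLU, as $W=-I$ shows. The condition of Revay et al. (2020) does have one, and Theorem 4.2 identifies it at every width.

### 4.3 Computational Complexity Analysis

One might hope that another efficient test closes this gap. The next theorem rules out any improvement in the exponent, unless $\mathrm P=\mathrm{NP}$.

**Theorem 4.4 (Inapproximability of the critical gain).** Fix $\varepsilon\in(0,1)$. Given a rational $d\times d$ matrix $W$ encoded in binary, it is NP-hard to distinguish the following cases.

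1. $\gamma_{\mathrm{ReLU}}(W)<1$, so the ReLU layer is well-posed on every hypergraph.
2. The ReLU layer with weights $W/d^{1-\varepsilon}$ is ill-posed on every hypergraph.

In particular, approximating $\gamma_{\mathrm{ReLU}}$ within a factor $d^{1-\varepsilon}$ is NP-hard.

Here the skew-symmetric term lets many channels cooperate only if they describe a large independent set in a given graph. The proof is in Appendix C.

### 4.4 Contraction and Stability Analysis

The guarantee of Li et al. covers every nonexpansive activation, and it also concerns fixed-point iteration. Requiring either all these activations or stability of the iteration removes the dependence on width. Let

$$K_0=\frac{\pi}{2\ln(1+\sqrt2)},\qquad\text{so that}\quad 4K_0<7.13,\quad 16K_0<29.$$

**Theorem 4.5 (Width-free converse for nonexpansive activations).** Every square matrix $W$ satisfies

$$\frac{\sigma(W)}{4K_0}\le\gamma_{\mathrm{abs}}(W)\le\sigma(W).$$

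**Theorem 4.6 (Width-free converse for ReLU iteration).** If $\sigma(W)<1$, then for every hypergraph, input and nonexpansive activation, the map $Z\mapsto\phi(MZW+X)$ is a contraction in a weighted Frobenius norm. If $\sigma(W)>16K_0$, then for some hypergraph and input, the ReLU layer has an equilibrium near which this map is affine with spectral radius greater than $1$.

Such an equilibrium is Lyapunov unstable under fixed-point iteration. We can now quantify the room left by the original condition.

**Corollary 4.7 (Room for improving the Perron–Frobenius condition).** If $\rho(|W|)>7.13\sqrt d$, the absolute-value layer is ill-posed on some hypergraph. If $\rho(|W|)>29\sqrt d$, the ReLU layer has an unstable equilibrium for some hypergraph and input. On the other hand, for every $d$ there is a $W$ with $\sigma(W)<1$ and $\rho(|W|)\ge\sqrt d/2$.

These three results are proved in Appendix D.

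**Remark 4.8 (Scope).** The hypergraphs that exhibit failure may be large and may have large hyperedges. The extremal matrices of Theorem 4.2 have large entries. Those of Theorem 4.4 have polynomial bit length but need not have polynomial magnitude. We do not claim that $4K_0$ and $16K_0$ are optimal.

## 5 Conclusion and Future Work

For uniqueness of ReLU equilibria on all hypergraphs, the monotonicity condition loses a worst-case factor of exactly $d$ when $d\ge3$, and achieving a factor $d^{1-\varepsilon}$ is NP-hard. For arbitrary nonexpansive activations, or for stable ReLU iteration, a scaled spectral norm constraint is optimal up to a constant.

It remains to find the best constants in Theorems 4.5 and 4.6. It would also be useful to know the thresholds under a bound on hyperedge size, and whether Theorem 4.4 holds with entries encoded in unary.

## A Preliminaries

### A.1 Witnesses of Ill-Posedness

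Let $M$ be any symmetric $n\times n$ matrix and let $t>0$. A nonzero $Z\in\mathbb R^{n\times d}$ is a *witness at level $t$* for $(M,W)$ if

$$Z\odot(MZW)\ge t\,Z\odot Z\quad(\text{ReLU witness}),\qquad\text{or}\qquad |MZW|\ge t|Z|\quad(\text{abs witness}).$$

Equivalently, $tZ=\Delta\odot(MZW)$ for some $\Delta$ with entries in $[0,1]$, respectively $[-1,1]$. A witness at level $t$ is a witness at every lower level, and it is a witness at level $1$ for $(M,W/t)$.

The next lemma is the classical P-matrix criterion and its absolute-value analogue.

**Lemma A.1 (Witness criterion).** Let $\phi\in\{\mathrm{ReLU},\mathrm{abs}\}$. If there is a $\phi$-witness at level $1$, then (2) has two solutions for some $X$. If there is no ReLU witness at level $1$, then (2) is well-posed for every nondecreasing nonexpansive activation. If there is no abs witness at level $1$, it is well-posed for every nonexpansive activation.

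*Proof.* The continuous function $u\mapsto\phi(u+y)-\phi(u)$ equals $y$ for $u\ge|y|$. For $u\le-|y|$, it equals $0$ for ReLU and $-y$ for abs. Given a witness $Z$, the intermediate value theorem therefore gives a matrix $U$ with $\phi(U+MZW)-\phi(U)=Z$. For $X=U-M\phi(U)W$, both $\phi(U)$ and $\phi(U)+Z$ solve (2).

Now suppose there is no witness, and let $\psi$ be an activation in the corresponding class. The map $F(Z)=Z-\psi(MZW+X)$ satisfies

$$F(Z)-F(Z')=(Z-Z')-\Delta\odot\big(M(Z-Z')W\big),$$

where $\Delta$ depends on $Z,Z'$ and has entries in $[0,1]$, respectively $[-1,1]$. The linear maps on the right are injective and form a compact family. Hence $\|F(Z)-F(Z')\|_F\ge c\|Z-Z'\|_F$ for some $c>0$. So $F$ is injective with closed image. Its image is open by invariance of domain, so $F$ is bijective and has exactly one zero. ∎

Thus $\gamma_\phi(W)$ is the supremum of the levels of $\phi$-witnesses over all hypergraphs.

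### A.2 Duality for Diagonal Scaling

The following alternatives are standard; the first goes back to Barker et al. (1978).

**Lemma A.2 (Dual certificates).** Let $t>0$.

1. If $t<\omega(W)$, there is a nonzero matrix $Y$ with $\langle Y_j,(YW)_j\rangle\ge t\|Y_j\|^2$ for all $j\in[d]$. Conversely, the existence of such a $Y$ implies $t\le\omega(W)$.
2. If $t<\sigma(W)$, there is a nonzero matrix $Y$ with $\|(YW)_j\|\ge t\|Y_j\|$ for all $j\in[d]$.

*Proof.* Put $\Psi(P)=\operatorname{sym}((W-tI)P)$ in the first case and $\Psi(P)=WPW^\top-t^2P$ in the second. By hypothesis, $S^{-1}\Psi(S^2)S^{-1}$ has a positive eigenvalue for every positive diagonal $S$. By congruence and continuity, $\lambda_{\max}(\Psi(P))\ge0$ for every nonnegative diagonal $P$ of trace one.

The minimax theorem gives a matrix $Y^\top Y$ of trace one with $\operatorname{tr}(Y^\top Y\,\Psi(P))\ge0$ for all such $P$. Taking $P=e_je_j^\top$ gives the asserted inequalities.

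For the converse in part 1, the inequalities are invariant under $(Y,W)\mapsto(YS,S^{-1}WS)$. Summing them over $j$ gives $\lambda_{\max}(\operatorname{sym}(S^{-1}WS))\ge t$ for every $S$. ∎

### A.3 Realization by Hypergraphs

**Lemma A.3 (Signed Gram matrices suffice).** Let $Q\in\mathbb R^{k\times m}$ satisfy $\||Q|\|\le1$, and let $\phi\in\{\mathrm{ReLU},\mathrm{abs}\}$. If $(QQ^\top,W)$ has a $\phi$-witness at level $t$, then $\gamma_\phi(W)\ge t$.

*Proof.* For $F\in\mathbb R^{k\times m}$ with no zero entries, put

$$r_i=\sum_j|F_{ij}|,\qquad c_j=\sum_i|F_{ij}|,\qquad \widehat F_{ij}=\frac{F_{ij}}{\sqrt{r_ic_j}}.$$

First suppose that $F$ is an integer matrix, and take $N\ge\max|F_{ij}|$. Use the node set $[k]\times\{\pm1\}\times\mathbb Z_N$. For each $(j,\epsilon,s)\in[m]\times\{\pm1\}\times\mathbb Z_N$, include the unit-weight hyperedge

$$\{(i,\ \epsilon\operatorname{sgn}F_{ij},\ s+l):\ i\in[k],\ 1\le l\le|F_{ij}|\}.$$

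Coinciding hyperedges can be merged by adding their weights, which leaves $M$ unchanged.

Hyperedge $(j,\epsilon,s)$ has size $c_j$. Node $(i,\epsilon,s)$ lies in $|F_{ij}|$ hyperedges with first index $j$, all of sign $\epsilon\operatorname{sgn}F_{ij}$, so its degree is $r_i$.

Define $(Tz)_{(i,\epsilon,s)}=\epsilon z_i$. The $(j,\epsilon,s)$ entry of $B^{-1}H^\top D^{-1/2}Tz$ is $\epsilon c_j^{-1/2}(\widehat F^\top z)_j$. Applying $D^{-1/2}H$ gives

$$MT=T\widehat F\widehat F^\top.$$

Since $T$ only copies rows and changes their signs, it maps a witness for $\widehat F\widehat F^\top$ to a witness for $M$ at the same level.

Now let $Z$ be the given witness and fix $0<t'<t$. At level $t'$, its inequalities are strict on the support of $Z$ and automatic elsewhere. They therefore survive small changes of $Q$. After shrinking and perturbing $Q$ slightly, we may assume that it has no zero entries and that $\lambda:=\||Q|\|\le1$.

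By Perron–Frobenius, there are positive vectors $a,b$ with $|Q|b=\lambda a$ and $|Q|^\top a=\lambda b$. The matrix $F_{ij}=a_iQ_{ij}b_j$ has $r_i=\lambda a_i^2$ and $c_j=\lambda b_j^2$, so $\widehat F=Q/\lambda$. As $\lambda\le1$, the strict inequalities hold for $\widehat F\widehat F^\top$ too.

The map $F\mapsto\widehat F$ is continuous and invariant under positive scaling. We can thus approximate $F$ by a rational matrix and clear denominators. The first part gives $\gamma_\phi(W)\ge t'$. ∎

### A.4 Two External Results

**Lemma A.4 (Krivine, 1979; see Alon and Naor, 2006).** For unit vectors $u_1,\dots,u_d,w_1,\dots,w_d$ in a real Hilbert space, there are jointly distributed random signs $\epsilon_l,\epsilon'_j$ with $\mathbb E[\epsilon_l\epsilon_j']=\langle u_l,w_j\rangle/K_0$ for all $l,j$.

**Lemma A.5 (Håstad, 1999; Zuckerman, 2007).** For every fixed $\delta\in(0,1/2)$, it is NP-hard to distinguish $N$-vertex graphs with independence number at least $N^{1-\delta}$ from those with independence number at most $N^\delta$.

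## B Well-Posedness Analysis for ReLU

The following lemma controls all hypergraphs through a property of single vectors in $\mathbb R^d$. It underlies both the extremal example and the reduction.

**Lemma B.1 (Few quiet channels force a small gain).** Suppose that $\operatorname{sym}A=cc^\top-R^\top R$ with $c\in\{0,1\}^d$, and let $\Lambda>1$. Call $j$ *quiet* at $a\in\mathbb R^d$ if $c_j=1$ and

$$|(Aa)_j|+\frac{\|Ra\|}{\sqrt d}<\Lambda|c^\top a|.$$

If at most $q$ indices are quiet at each $a$, then

$$\gamma_{\mathrm{ReLU}}(A^\top)\le\Big(\frac{\Lambda\sqrt q+1}{\Lambda-1}\Big)^2.$$

*Proof.* Let $Z$ be a ReLU witness at level $t$ on a hypergraph, and let $a_v^\top$ be row $v$ of $MZ$. Put

$$\mathcal E=\|M^{1/2}Zc\|^2,\qquad \mathcal E'=\|M^{1/2}ZR^\top\|_F^2.$$

Each product $Z_{vj}(Aa_v)_j$ is at least $tZ_{vj}^2\ge0$. Summing gives

$$t\|Z\|_F^2\le\sum_{v,j}|Z_{vj}|\,|(Aa_v)_j|=\operatorname{tr}(Z^\top MZA^\top)=\mathcal E-\mathcal E'. \tag{3}$$

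In particular, $\mathcal E>\mathcal E'\ge0$. Since $M^2\preceq M$ by (1),

$$\sum_v(c^\top a_v)^2\le\mathcal E,\qquad\sum_v\|Ra_v\|^2\le\mathcal E'\le\mathcal E. \tag{4}$$

Now write

$$\mathcal E=(Zc)^\top MZc=\sum_v\sum_{j:\,c_j=1}Z_{vj}\,(c^\top a_v).$$

By Cauchy–Schwarz and (4), the terms with $j$ quiet at $a_v$ contribute at most $\sqrt q\,\|Z\|_F\sqrt{\mathcal E}$. By (3) and (4), the other terms contribute at most

$$\frac1\Lambda\sum_{v,j}|Z_{vj}|\Big(|(Aa_v)_j|+\frac{\|Ra_v\|}{\sqrt d}\Big)\le\frac{\mathcal E+\|Z\|_F\sqrt{\mathcal E}}{\Lambda}.$$

Finally, (3) gives $\|Z\|_F\le\sqrt{\mathcal E/t}$. Dividing by $\mathcal E$ yields $1-1/\Lambda\le(\sqrt q+1/\Lambda)/\sqrt t$, which is the claim. ∎

**Proof of Theorem 4.2.**

*Upper bound.* The witness inequalities are invariant under $(Z,W)\mapsto(\widetilde Z,\widetilde W)=(ZS,S^{-1}WS)$. Summing them and using (1) gives

$$t\|\widetilde Z\|_F^2\le\operatorname{tr}\big(\widetilde Z^\top M\widetilde Z\operatorname{sym}\widetilde W\big)\le\max\{0,\lambda_{\max}(\operatorname{sym}\widetilde W)\}\,\|\widetilde Z\|_F^2.$$

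Taking the infimum over $S$ shows that $t\le\omega(W)$.

*Lower bound.* Let $0<t<\omega(W)$, and take $Y$ from Lemma A.2(1). Let row $j$ of $Q$ be $Y_j^\top/(\sqrt d\,\|Y_j\|)$, or zero if $Y_j=0$. Then $\||Q|\|\le\|Q\|_F\le1$.

The diagonal matrix $Z$ with $Z_{jj}=\sqrt d\,\|Y_j\|$ satisfies $Q^\top Z=Y$, and

$$Z_{jj}(QQ^\top ZW)_{jj}=\langle Y_j,(YW)_j\rangle\ge\frac td Z_{jj}^2.$$

So $Z$ is a witness at level $t/d$, and Lemma A.3 gives $\gamma_{\mathrm{ReLU}}(W)\ge t/d$.

*Widths one and two.* The two bounds coincide when $d=1$. The case $d=2$ is essentially the classical description of $2\times2$ diagonally stable matrices (Cross, 1978).

On the one-node hypergraph, coordinate vectors and real left eigenvectors show that $\gamma_{\mathrm{ReLU}}(W)$ is at least every diagonal entry and every real eigenvalue of $W$. If $W_{12}W_{21}>0$, diagonal scaling makes $W$ symmetric. Otherwise, it makes the off-diagonal entry of the symmetric part arbitrarily small. Either way, $\omega(W)\le\gamma_{\mathrm{ReLU}}(W)$.

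*Construction for $d\ge3$.* Fix $\eta\in(0,1)$ and $\Lambda>1$. Choose $\theta\in(-\eta,\eta)^d$ with distinct entries that sum to zero.

The planar vectors $(\theta_j,1-\theta_j^2)$ are pairwise linearly independent, because $x/(1-x^2)$ is strictly increasing on $(-1,1)$. Since $d\ge3$, each lies in the span of the others. A generic linear dependence among them therefore has no zero coefficient. Thus there is $\mu\in(\mathbb R\setminus\{0\})^d$ with

$$\sum_j\mu_j\theta_j=\sum_j\mu_j(1-\theta_j^2)=0.$$

Let $V=\operatorname{span}\{\mathbf 1,\theta\}$, and let $\Pi$ be the orthogonal projection onto $V^\perp$. Define $T$ to vanish on $V^\perp$, and on $V$ set

$$T(\alpha\mathbf 1+\beta\theta)=\mu\odot(\beta\mathbf 1-\alpha\theta).$$

For $v=\alpha\mathbf 1+\beta\theta$,

$$v^\top Tv=\alpha\beta\sum_j\mu_j(1-\theta_j^2)+(\beta^2-\alpha^2)\sum_j\mu_j\theta_j=0.$$

Hence $(I-\Pi)T$ is skew-symmetric. The matrix $K=(I-\Pi)T+\Pi T-(\Pi T)^\top$ is then skew-symmetric and agrees with $T$ on $V$. For $L>0$, put

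$$A=\mathbf 1\mathbf 1^\top+L(K-\Pi).$$

*The value of $\omega$ is large.* We have $A\mathbf 1=d\mathbf 1-L\mu\odot\theta$ and $A\theta=L\mu$. Let $Y$ have rows $\mathbf 1^\top$ and $\theta^\top$. Then $\langle Y_j,(YA^\top)_j\rangle=d$ and $\|Y_j\|^2\le1+\eta^2$. By Lemma A.2(1), for every $L$,

$$\omega(A^\top)\ge\frac d{1+\eta^2}.$$

*The critical gain is small.* We apply Lemma B.1 with $c=\mathbf 1$ and $R=\sqrt L\,\Pi$. For $i\ne j$, consider the seminorm

$$n_{ij}(a)=|((K-\Pi)a)_i|+|((K-\Pi)a)_j|+\|\Pi a\|.$$

If it vanishes, then $a=\alpha\mathbf 1+\beta\theta$ with $\beta-\alpha\theta_i=\beta-\alpha\theta_j=0$, so $a=0$. It is therefore a norm. Hence there is $c_0>0$, independent of $L$, such that $n_{ij}(a)\ge c_0$ for all $i\neq j$ whenever $\mathbf 1^\top a=1$.

Suppose that $i$ and $j$ are both quiet at $a$. Then $\mathbf 1^\top a\ne0$, and we may normalize it to $1$. The definition of quietness gives

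$$n_{ij}(a)<\frac{2(\Lambda+1)}L+\Lambda\sqrt{\frac dL},$$

which is impossible for large $L$. So Lemma B.1 applies with $q=1$ and gives

$$\gamma_{\mathrm{ReLU}}(A^\top)\le\Big(\frac{\Lambda+1}{\Lambda-1}\Big)^2.$$

Take $\eta$ small, $\Lambda$ large, and then $L$ large. Dividing $A^\top$ by a number slightly above the last bound gives the required $W$. ∎

## C Computational Complexity Analysis

**Lemma C.1 (Encoding independent sets).** Fix an integer $r\ge1$. Let $G$ be a graph on an even number $N$ of vertices, with independence number $\alpha$. In polynomial time one can construct from $G$ an integer matrix $A$ of order $d=2N^r+2N$ such that:

1. on every hypergraph, $A^\top$ has a ReLU witness at level $\alpha^r$;
2. $\gamma_{\mathrm{ReLU}}(A^\top)\le54(\alpha^r+N^2)$.

*Proof.* **Construction.** Put $m=N^r$, $\beta=17N^2$ and $\Gamma=4N\beta^{2Nm}$. For $p=(s,x_0,x)\in\mathbb R\times\mathbb R\times\mathbb R^N$, define linear forms

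$$h_0=s,\qquad h_i=x_i,\qquad h_{N+i}=x_i-x_0\qquad(i\in[N]).$$

Enumerate the $r$-tuples of vertices as $\tau_1,\dots,\tau_m$. Let $\mathcal R_k\subseteq[2N]$ consist of the indices $N+i$ for vertices $i$ in $\tau_k$, and the indices $l$ of all neighbors of those vertices. Set

$$f_k=\sum_{i\in\mathcal R_k}\beta^{ki}h_i.$$

There are two kinds of channels, each carrying a linear form $u_j$:

- $2m$ *main* channels $(k,\pm)$, with $u_{k,\pm}=s\pm f_k$;
- $2N$ *helper* channels $i\in[2N]$, with $u_i=\Gamma h_i$.

Let $U\in\mathbb Z^{d\times(N+2)}$ have these forms as its rows. Its first column $c$ is the indicator vector of the main channels.

Let $J_0$ be the $N\times N$ block diagonal matrix with blocks $\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$. Define the skew-symmetric matrix $J$ by $J(w_s,w_0,w)=(-w_0,w_s,J_0w)$, and put

$$A=cc^\top+UJU^\top.$$

The entries have $O(Nm\log N)$ bits, and $\operatorname{sym}A=cc^\top$. For $a\in\mathbb R^d$ and $p=JU^\top a$, we have

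$$x_0=c^\top a,\qquad (Aa)_j=c_jx_0+u_j(p). \tag{5}$$

**Part 1.** Let $\mathcal I$ be a maximum independent set, with indicator vector $\chi$, and put $g=2\alpha^r$. Since $J_0$ is skew-symmetric and orthogonal, the equation

$$(J_0-\Gamma^{-1}I)\xi=g\chi \tag{6}$$

has a solution with $\|\xi\|\le g\sqrt N$. For $i\in[N]$, let $i^*=N+i$ if $i\in\mathcal I$, and let $i^*=i$ otherwise. Thus $h_{i^*}=x_i-\chi_ix_0$.

Define $z\in\mathbb R^d$ by $z_{k,\pm}=1$ for $\tau_k\in\mathcal I^r$, by $z_{i^*}=\xi_i/\Gamma$ for $i\in[N]$, and by zero elsewhere. The forms $f_k$ cancel in pairs, so $U^\top z=(g,-\chi^\top\xi,\xi)$. By (6),

$$p=JU^\top z=(\chi^\top\xi,\ g,\ g\chi+\xi/\Gamma).$$

Consequently $h_{i^*}(p)=\xi_i/\Gamma$, and (5) gives $(Az)_{i^*}=\Gamma z_{i^*}$.

Taking the inner product of (6) with $\xi$ gives $gs=-\|\xi\|^2/\Gamma$. Hence $|s|\le gN/\Gamma\le g/4$. If $\tau_k\in\mathcal I^r$, independence gives $\mathcal R_k\subseteq\{i^*:i\in[N]\}$, so

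$$|f_k(p)|\le\beta^{2Nm}\|\xi\|_1/\Gamma\le g/4.$$

For these $k$, (5) yields $(Az)_{k,\pm}\ge g/2=\alpha^r$. Since $\Gamma\ge\alpha^r$, we conclude that

$$z\odot Az\ge\alpha^r\,z\odot z.$$

By (1), $Z=D^{1/2}\mathbf 1z^\top$ is a witness at level $\alpha^r$ on any hypergraph.

**Part 2.** We apply Lemma B.1 with $R=0$ and $\Lambda=2$. Fix $a$ and put $p=JU^\top a$. If $c^\top a=0$, no channel is quiet, so we may normalize $x_0=1$. By (5), a quiet channel $(k,\pm)$ satisfies

$$|s\pm f_k(p)|<3. \tag{7}$$

The set

$$\mathcal I_p=\{i:\ |x_i-1|<\tfrac12\text{ and }|x_l|<\tfrac12\text{ for every neighbor }l\text{ of }i\}$$

is independent. So at most $\alpha^r$ tuples lie in $\mathcal I_p^r$.

Consider any other tuple $\tau_k$ for which (7) holds with one of the signs. Some $i\in\mathcal R_k$ has $|h_i(p)|\ge1/2$. The sum in (7) has at most $2N+1$ terms, of magnitudes $\beta^{ki}|h_i(p)|$ for $i\in\mathcal R_k\cup\{0\}$. Its largest magnitude $T$ is therefore at least $\beta/2>6$.

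By (7), the other magnitudes sum to at least $T/2$, so one of them is at least $T/(4N)$. Hence there are indices $0\le i<i'\le2N$, with $h_i(p)$ and $h_{i'}(p)$ nonzero, such that

$$\frac1{4N}\le\beta^{k(i'-i)}\left|\frac{h_{i'}(p)}{h_i(p)}\right|\le4N.$$

Since $\beta>16N^2$, a given pair $(i,i')$ satisfies this for at most one $k$. There are $N(2N+1)\le3N^2$ pairs.

Thus at most $q=2(\alpha^r+3N^2)$ channels are quiet. Lemma B.1 gives

$$\gamma_{\mathrm{ReLU}}(A^\top)\le(2\sqrt q+1)^2\le9q\le54(\alpha^r+N^2).\qquad∎$$

**Proof of Theorem 4.4.** Fix an integer $r>4/\varepsilon$, and use Lemma A.5 with $\delta=2/r$. If the number of vertices is odd, add one vertex adjacent to all the others, which preserves $\alpha$. With $N$ the new number of vertices, it is NP-hard to distinguish

$$\alpha^r\le N^2\qquad\text{from}\qquad\alpha^r\ge(N/2)^{r-2}.$$

Take $A$ from Lemma C.1 and set $W=A^\top/(109N^2)$. In the first case, $\gamma_{\mathrm{ReLU}}(W)\le108/109$.

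In the second case, every hypergraph has a witness for $W$ at level $N^{r-4}/(109\cdot2^r)$. Since $d\le4N^r$ and $r\varepsilon>4$, this level exceeds $d^{1-\varepsilon}$ once $N$ is larger than a constant. Lemma A.1 then gives the second case of the theorem. Graphs of bounded size can be solved directly. ∎

## D Contraction and Stability Analysis

The next lemma shows that entrywise slopes can turn any signal into any sign pattern, at a constant cost and with one fixed mixing matrix.

**Lemma D.1 (Steering a signal).** For every $m$, there is a matrix $Q$ with $m$ columns and $\||Q|\|\le1$ that has the following property. For all $b\in\mathbb R^m$ and $y\in\{\pm1\}^m$, there is a vector $z$ with

$$|z|\le|Qb|,\qquad Q^\top z=\frac{\|b\|_1}{4m}\,y.$$

*Proof.* Take as rows the vectors $e_i/\sqrt2$ for $i\in[m]$, and $(e_i\pm e_l)/\sqrt{8m}$ for $i<l$. Every row sum of $|Q|^\top|Q|$ equals $\frac12+\frac{m-1}{2m}\le1$, so $\||Q|\|\le1$.

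Let $\delta\in[-1,1]^m$, and let $\Sigma$ be symmetric with zero diagonal and entries in $[-1,1]$. Form the diagonal matrix $\Delta$ with entry $\delta_i$ at row $e_i/\sqrt2$ and entry $\pm\Sigma_{il}$ at row $(e_i\pm e_l)/\sqrt{8m}$. Then

$$Q^\top\Delta Q=\tfrac12\operatorname{Diag}(\delta)+\tfrac1{4m}\Sigma.$$

The family of matrices on the right is invariant under permuting coordinates, so we may assume $|b_1|\le\dots\le|b_m|$. Set $\Sigma_{il}=\Sigma_{li}=y_i\operatorname{sgn}b_l$ for $i<l$. Then

$$\big|(\Sigma b)_i-y_i\|b\|_1\big|\le2\sum_{l\le i}|b_l|\le2m|b_i|.$$

We can therefore choose $\delta_i\in[-1,1]$ with $2m\delta_ib_i+(\Sigma b)_i=y_i\|b\|_1$. Take $z=\Delta Qb$. ∎

**Proof of Theorem 4.5.** For any nonexpansive $\phi$ and positive diagonal $S$, (1) gives

$$\big\|\big(\phi(MZW+X)-\phi(MZ'W+X)\big)S\big\|_F\le\|S^{-1}WS\|\,\|(Z-Z')S\|_F. \tag{8}$$

Applying Banach's fixed-point theorem to $W/t$ for $t>\sigma(W)$ proves the upper bound.

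For the lower bound, let $0<t<\sigma(W)$ and take $Y$ from Lemma A.2(2). Put $\nu_j=\|Y_j\|$. Choose unit vectors with $Y_j=\nu_ju_j$ and $(YW)_j=\|(YW)_j\|w_j$. With the signs of Lemma A.4, the random row vector $y=(\nu_l\epsilon_l)_{l\in[d]}$ satisfies

$$\mathbb E|(yW)_j|\ge\mathbb E[\epsilon_j'(yW)_j]=\frac1{K_0}\sum_l\nu_lW_{lj}\langle u_l,w_j\rangle=\frac{\|(YW)_j\|}{K_0}\ge\frac{t\nu_j}{K_0}.$$

Fix $0<t'<t/K_0$. The vector $y$ takes finitely many values. Approximate their probabilities by rationals and list the values with the corresponding multiplicities. This gives a nonzero $Y'\in\mathbb R^{m\times d}$ with

$$|Y'_{ij}|=\nu_j,\qquad\|b_j\|_1\ge mt'\nu_j,\qquad\text{where }b_j=(Y'W)_j.$$

Take $Q$ from Lemma D.1. If $\nu_j=0$, set $Z_j=0$. Otherwise, apply the lemma to $b_j$ and $Y_j'/\nu_j$, and let $Z_j$ be the resulting vector multiplied by $4m\nu_j/\|b_j\|_1$. Then $Q^\top Z=Y'$, so $Z\ne0$, and

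$$|Z|\le\frac4{t'}|QY'W|=\frac4{t'}|QQ^\top ZW|.$$

Lemma A.3 gives $\gamma_{\mathrm{abs}}(W)\ge t'/4$. Let $t'\uparrow t/K_0$ and then $t\uparrow\sigma(W)$. ∎

**Proof of Theorem 4.6.** The first assertion follows from (8). Suppose that $\sigma(W)>16K_0$, and write $\mathcal L_\Delta(Z)=\Delta\odot(MZW)$. By Theorem 4.5, there are a hypergraph and a matrix $\Delta\in[-1,1]^{n\times d}$ for which $\mathcal L_\Delta$ has an eigenvalue greater than $4$.

*Step 1: slopes in $[0,1]$.* For $\zeta\in[-1,1]$, let $\Delta(\zeta)$ have entries $(1+\zeta\Delta_{vj})/2$. The polynomial

$$P_k(\zeta)=\operatorname{tr}\mathcal L_{\Delta(\zeta)}^k$$

has degree at most $k$, and its coefficient of $\zeta^k$ is $2^{-k}\operatorname{tr}\mathcal L_\Delta^k$.

Suppose that $\rho(\mathcal L_{\Delta(\zeta)})\le1$ for all $\zeta\in[-1,1]$. Then $|P_k|\le nd$ on this interval, so Chebyshev's extremal theorem bounds the absolute value of that coefficient by $2^{k-1}nd$. It follows that

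$$\rho(\mathcal L_\Delta)=\limsup_{k\to\infty}|\operatorname{tr}\mathcal L_\Delta^k|^{1/k}\le4,$$

a contradiction. By continuity, there is thus a rational $\Delta'\in[0,1]^{n\times d}$ with $\rho(\mathcal L_{\Delta'})>1$.

*Step 2: slopes in $\{0,1\}$.* Let $N$ be a common denominator of the entries of $\Delta'$. Replace each node by $N$ copies, all belonging to the hyperedges that contained it. The new operator is $M'_{(v,i),(u,l)}=M_{vu}/N$. Choose a zero-one matrix $\Theta$ with $\frac1N\sum_i\Theta_{(v,i),j}=\Delta'_{vj}$.

Let $\mathcal L_{\Delta'}(Z)=\lambda Z$, where $Z\neq0$ may be complex and $|\lambda|>1$. Define

$$Z'_{(v,i),j}=\lambda^{-1}\Theta_{(v,i),j}(MZW)_{vj}.$$

Averaging $Z'$ over the copies of each node returns $Z$. Hence $Z'\neq0$ and $\Theta\odot(M'Z'W)=\lambda Z'$.

*Step 3: an equilibrium with these slopes.* Let $U$ have entries $2\Theta_{(v,i),j}-1$, and put $X=U-M'\Theta W$. Then $\Theta=\mathrm{ReLU}(U)$ is an equilibrium, and all its preactivations are $\pm1$. Near it, the layer is affine with linear part $Z\mapsto\Theta\odot(M'ZW)$, which has the eigenvalue $\lambda$. ∎

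**Proof of Corollary 4.7.** We first recall the standard inequalities

$$\sigma(W)\le\rho(|W|)\le\sqrt d\,\sigma(W). \tag{9}$$

For the left one, take a positive matrix $P\ge|W|$ with right and left Perron vectors $a$ and $b$. Set $S_{jj}=\sqrt{a_j/b_j}$. The matrix $S^{-1}PS$ has the common left and right Perron vector $(\sqrt{a_jb_j})_j$, so

$$\|S^{-1}WS\|\le\|S^{-1}PS\|=\rho(P).$$

Now let $P\to|W|$.

For the right one, $\rho(|W|)=\rho(|S^{-1}WS|)$ for every positive diagonal $S$. This is at most the largest absolute row sum of $S^{-1}WS$, which is at most $\sqrt d\,\|S^{-1}WS\|$.

The first two assertions of the corollary follow from (9) and Theorems 4.5 and 4.6. For the last, take a Sylvester–Hadamard matrix of order $k$ with $d/2<k\le d$, divide it by $\sqrt{2k}$, and pad it with zeros. The resulting $W$ has $\sigma(W)\le1/\sqrt2$ and $\rho(|W|)=\sqrt{k/2}\ge\sqrt d/2$. ∎
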